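# Exact Conditions for Local Stability of Ad Hoc DC Microgrids with Droop and Integral Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The units of an ad hoc dc microgrid are designed before anyone knows how they will be wired together. Belk, Inam, Perreault, and Turitsyn proposed three design constraints for networks of resistive-inductive lines, constant power loads, and sources with droop and local integral control. We show that these constraints do not guarantee stability, and we find constraints that are necessary and sufficient. We assume a voltage floor above half the nominal voltage and bounds on total load, effective resistance, line time constants, droop resistances, and integrator speeds. We then determine in closed form the least capacitance per watt, when one exists, for which every network has a feasible and locally exponentially stable equilibrium. It equals the ideal-source value for sufficiently slow integrators and can otherwise approach twice that value. The proof compares an arbitrary meshed network with a single line through the level sets of the voltage amplitude. When the droop constraint is strict, the stability criterion also covers internally stable, output-strictly passive sources, including standard secondary control with equal droop resistances.

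## I. Introduction

Many communities without grid access could be served by small dc networks that residents assemble from modular sources, loads, and cables. No engineer will study such a network before it is switched on, so its stability must follow from the specifications of its parts. These specifications should be as mild as possible, because any margin is paid for in every unit built.

A designer of such units needs to know:

1. how much total load and droop resistance can be allowed,
2. how much input capacitance each load needs, and
3. how the answers depend on the gains of the source controllers.

Belk, Inam, Perreault, and Turitsyn [1] studied these questions for sources with droop and integral control. In the notation introduced below, their main result states that

$$p_\Sigma\le\frac{v_{\min}(v_{\rm ref}-v_{\min})}{R_\Sigma},\qquad p_\Sigma\le\frac{v_{\min}^2}{R_\Sigma+r},\qquad C_k>\frac{\tau p_k}{v_{\min}^2}\tag{1}$$

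are necessary and sufficient for every topology to have a feasible and stable equilibrium. The integral gain does not appear in (1).

Later work obtained transient guarantees [2] and certificates for general load models [3], in both cases with ideal voltage sources. Decentralized frequency-domain tests admit richer device dynamics [4], [5], and a recent criterion uses passivity indices on a specified resistive network [6]. These tests are sufficient conditions. To our knowledge, the exact stability boundary for the model of [1] has not been determined.

In this paper we determine it. The constraints are Eqs. (19), (21), and (22), and Theorem 3 states that they are necessary and sufficient. They improve on (1) in three ways.

- **The capacitance bound is corrected and exact.** It acquires an explicit factor $F\in[1,2)$ that depends on the integrator speed. Section VI gives an unstable network that satisfies (1) strictly.
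- **The class of networks is larger.** The sum $R_\Sigma$ of all line resistances is replaced throughout by the largest effective resistance between a load and the sources. For a star of $n$ equal feeders this is $n$ times smaller.
- **The class of sources is larger.** When the droop constraint is strict, stability needs only internal stability of the sources and two inequalities at their ports. Section V uses this to certify standard secondary control, with equal droop resistances, for all gains.

The main new tool is a sharp comparison between a general network and a two-bus network at each frequency (Lemma 1). Its use of level sets is inspired by symmetrization [7], [8], and one step adapts the cutset bound of Nash-Williams [9]. Here the function is complex-valued and the problem is not self-adjoint, so we track active and reactive power across the level sets. The existence argument is known [10], [1], and the homotopy to an unloaded network is standard [3], [4].

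## II. Models and Notation

We use the model of [1], with the parasitic source capacitance set to zero as in the final results of that paper.

### A. Network Structure

The network is a finite connected graph with incidence matrix $\nabla$, bus voltages $v$, and line currents $i$. Thus $(\nabla v)_\alpha$ is the drop along line $\alpha$, and $(\nabla^\top i)_k$ is the current that bus $k$ sends into the lines. The buses form two nonempty sets, the loads $\mathcal V_l$ and the sources $\mathcal V_s$.

### B. Power Lines (Edges)

Line $\alpha$ has resistance $R_\alpha>0$ and inductance $0<L_\alpha\le\tau R_\alpha$, and obeys

$$L_\alpha\dot i_\alpha=-R_\alpha i_\alpha+(\nabla v)_\alpha.\tag{2}$$

Let $Z=(\nabla_l^\top\operatorname{diag}(R_\alpha)^{-1}\nabla_l)^{-1}$, where $\nabla_l$ consists of the load columns of $\nabla$. Then $Z_{kk}$ is the effective resistance between load $k$ and the sources shorted together. The maximum principle and Rayleigh monotonicity give $0\le Z_{kl}\le Z_{kk}\le\sum_\alpha R_\alpha$. Throughout, $R$ is an upper bound on all $Z_{kk}$.

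### C. Sources/Loads (Nodes)

Load $k$ draws power $p_k\ge0$ and has capacitance $C_k>0$:

$$C_k\dot v_k=-p_k/v_k-(\nabla^\top i)_k.\tag{3}$$

Source $k$ has droop resistance $r_k>0$ and integrator time constant $T_k>0$:

$$v_k=u_k-r_k(\nabla^\top i)_k,\qquad T_k\dot u_k=v_{\rm ref}-v_k.\tag{4}$$

In the notation of [1], $T_k=C_ur_k$. An equilibrium is *feasible* if all load voltages satisfy $v_k^*\ge v_{\min}$, where $v_{\rm ref}/2<v_{\min}<v_{\rm ref}$.

## III. Dynamics and Stability

In this section we linearize about a given equilibrium, so $v$ and $i$ denote deviations. We write $g_k=p_k/(v_k^*)^2$ and let $G>0$ be an upper bound on $\sum_kg_k$.

The linearized source (4) has admittance $1/r_k+1/(sr_kT_k)$, that of a resistor in parallel with an inductor. This inductor can resonate with the load capacitors, an effect that (1) does not account for.

### A. Phasor Representation of the System

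Fix $\omega\ge0$ and suppose that $C_k\ge(1+\beta)\tau g_k$ for all loads, with $\beta\ge0$. Put
$$x=\omega\tau,\qquad \delta=\beta x,\qquad x_\alpha=\omega L_\alpha/R_\alpha\in[0,x].$$
A mode with eigenvalue $j\omega$ satisfies

$$(\nabla v)_\alpha=R_\alpha(1+jx_\alpha)i_\alpha,\qquad(\nabla^\top i)_k=(g_k-j\omega C_k)v_k\quad(k\in\mathcal V_l).\tag{5}$$

Let $J_k=-(\nabla^\top i)_k$ be the current entering source $k$, and define

$$P_s+jQ_s=\sum_{k\in\mathcal V_s}v_k\overline{J_k},\qquad h_0=\max_{k\in\mathcal V_s}|v_k|^2,$$
$$U_{\rm tot}=\sum_{k\in\mathcal V_l}g_k|v_k|^2,\qquad\Lambda_{\rm tot}=\sum_\alpha R_\alpha|i_\alpha|^2.$$

Load $k$ injects the complex power $(g_k+j\omega C_k)|v_k|^2$, and line $\alpha$ absorbs $R_\alpha(1+jx_\alpha)|i_\alpha|^2$. Hence

$$P_s=U_{\rm tot}-\Lambda_{\rm tot},\qquad Q_s-xP_s\ge\omega\sum_{k\in\mathcal V_l}(C_k-\tau g_k)|v_k|^2\ge\delta U_{\rm tot}.\tag{6}$$

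### B. Comparison with a Two-Bus Network

For $\mu>0$ define

$$N(\mu)=\mu^2+(x\mu+\delta)^2,\qquad N_1=N(1),\qquad f(\mu)=\mu/N(\mu).$$

Since $f'(\mu)=[\delta^2-(1+x^2)\mu^2]/N(\mu)^2$, the function $f$ increases up to $\mu_*=\delta/\sqrt{1+x^2}$ and decreases afterwards.

**Lemma 1.** *If (5) holds and $P_s>0$, there is $\mu\in(0,1]$ such that*

$$1-\mu\le GRN_1,\qquad P_s\le h_0GN_1f(\mu),\qquad Q_s\ge(x+\delta/\mu)P_s.\tag{7}$$

All three relations are equalities for one load with $g=G$ and $C=(1+\beta)\tau G$ behind one line with resistance $R$ and time constant $\tau$. In that case $\mu=P_s/U_{\rm tot}$.

*Proof.* Note that $P_s>0$ implies $h_0>0$.

*Step 1: power across a level set.* Regard line $\alpha$ as an interval of length $R_\alpha$ with coordinate $\xi$, and interpolate the voltage by $dv/d\xi=-(1+jx_\alpha)i_\alpha$. On this interval $|v|^2$ is a strictly convex quadratic if $i_\alpha\ne0$, and is constant otherwise. Its maximum $h_{\max}$ over the network is therefore attained at a bus.

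For $h\ge h_0$, the set $\Omega_h=\{|v|^2>h\}$ contains no source. Put

$$U(h)=\sum_{k\in\Omega_h}g_k|v_k|^2,\qquad\Lambda(h)=\int_{\Omega_h}|i|^2d\xi,\qquad P(h)=U(h)-\Lambda(h).$$

Here $U$ is a right-continuous step function, and $\Lambda$ is continuous and nonincreasing.

Call $h\in(h_0,h_{\max})$ *regular* unless it is the value of $|v|^2$ at a bus or its minimum on a line. Only finitely many levels are excluded. At a regular level, the boundary of $\Omega_h$ is a finite nonempty set of points $e$ interior to lines. At each such point, orient $\xi$ and the current outwards, write $S_e=v\bar i=P_e+jQ_e$, and let $x_e$ be the value of $x_\alpha$ there. Then

$$\frac{d|v|^2}{d\xi}=-2d_e,\qquad d_e=P_e+x_eQ_e>0.$$

Power balance on $\Omega_h$ gives $\sum_eP_e=P$ and $\sum_eQ_e\ge(x+\delta)U-x\Lambda$. With $Q=\sum_e\max(Q_e,0)$ and $D=P+xQ$, it follows that

$$Q\ge xP+\delta U,\qquad D\ge\sum_ed_e>0.\tag{8}$$

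The triangle inequality gives $\sum_e|S_e|\ge\sqrt{P^2+Q^2}$. By Cauchy–Schwarz,

$$-\frac{d\Lambda}{dh}=\sum_e\frac{|S_e|^2}{2hd_e}\ge\frac{P^2+Q^2}{2hD}.\tag{9}$$

*Step 2: the resistance bound.* We claim that

$$\int_{h_0}^{h_{\max}}\frac{dh}{2D}\le R.\tag{10}$$

If $h_{\max}>h_0$, the maximum is attained at a load $k$. Let $\phi$ be the unit dc current flow from $k$ to the grounded sources, so that $\sum_\alpha R_\alpha\phi_\alpha^2=Z_{kk}$. Its net flow out of $\Omega_h$ is one. Hence

$$1\le\Big(\sum_e|\phi_e|\Big)^2\le D\sum_e\frac{\phi_e^2}{d_e}.$$

Divide by $2D$ and integrate, using $|d\xi|=dh/(2d_e)$. The right side contributes at most $\sum_\alpha R_\alpha\phi_\alpha^2\le R$, which proves (10).

*Step 3: a planar differential inequality.* Let $h_1$ be the least $h\ge h_0$ with $P(h)\le0$. It exists because $P$ is right-continuous and $P(h_{\max})=0$.

If $h_1=h_0$, then $P_s\le P(h_0)+U_{\rm tot}-U(h_0)\le Gh_0$. Together with (6) and $U_{\rm tot}\ge P_s$, this gives (7) with $\mu=1$.

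Otherwise, let $h$ decrease from $h_1$ to $h_0$, and define

$$\ell=\int_h^{h_1}\frac{dh'}{2D(h')},\qquad\gamma=\sum_{k\in\mathcal V_l:\ h<|v_k|^2\le h_1}g_k,$$
$$a=\frac Ph,\qquad b=\frac Qh,\qquad w=\frac{U(h)-U(h_1)}h,\qquad m=\frac aw.$$

For $h_0\le h<h_1$ we have $0<P(h)\le P(h_1)+U(h)-U(h_1)$, so $0<m\le1$. The sweep starts, in the limit $h\uparrow h_1$, from $\ell=0$ and $0<a\le w=\gamma$.

Let a prime on these variables denote $d/d\ell$. At regular levels $h'=-2D$, and (8) and (9) give

$$\begin{gathered}b\ge b_0:=xa+\delta w,\qquad w'=2w(a+xb),\qquad m'\le-\frac{a^2+b^2}{w},\\ a'\le a^2+2xab-b^2\le(1+x^2)a^2-\delta^2w^2.\end{gathered}\tag{11}$$

When $h$ passes the level of a load, $a$, $w$, and $\gamma$ all jump by the same amount $\kappa\ge0$. They are continuous otherwise.

On reaching $h_0$, we append one more jump of this kind, with $\kappa=(U_{\rm tot}-U(h_0))/h_0$. This is at most the total conductance of the loads outside $\Omega_{h_0}$. The terminal values therefore satisfy

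$$\gamma\le G,\qquad\ell\le R,\qquad P_s\le ah_0,\qquad wh_0\le U_{\rm tot}.\tag{12}$$

*Step 4: a first invariant.* Put $E=wN(m)=(a^2+b_0^2)/w$. Since $dN/dm=2(a+xb_0)/w>0$, (11) yields

$$\begin{aligned}E'&\le\frac2w\left[(a+xb)(a^2+b_0^2)-(a+xb_0)(a^2+b^2)\right]\\&=\frac2w(b-b_0)\left[xa^2-a(b+b_0)-xbb_0\right]\le0,\end{aligned}$$

because $b\ge b_0\ge xa\ge0$. A jump adds $\kappa(1,x+\delta)$ to the vector $(a,b_0)$ and $\kappa$ to $w$. By Cauchy–Schwarz it raises $E$ by at most $\kappa N_1$. Initially $E\le\gamma N_1$, so this inequality holds throughout. As $a=Ef(m)$, we obtain

$$a\le\gamma N_1f(m).\tag{13}$$

*Step 5: a second invariant.* Let $\mu_1=1-GRN_1$, and suppose in this step that $\mu_1>\mu_*$. Define

$$\nu=1-\gamma N_1\ell\in[\mu_1,1],\qquad\hat a=\gamma N_1f(\nu),\qquad\hat w=\hat a/\nu.$$

We show that $a\le\hat a$ throughout. Initially $\hat a=\gamma\ge a$. A jump does not increase $\nu$, and on $[\mu_1,1]$ the function $N_1f$ is decreasing and at least one. A jump therefore raises $\hat a$ by at least $\kappa$.

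Between jumps, the formula for $f'$ gives $\hat a'=(1+x^2)\hat a^2-\delta^2\hat w^2$. Wherever $a>\hat a$, (13) gives $f(m)>f(\nu)$. This forces $m<\nu$, and so $w=a/m>\hat w$. At such points (11) implies

$$(a-\hat a)'\le(1+x^2)(a+\hat a)(a-\hat a).$$

By Gronwall's inequality, $a-\hat a$ never becomes positive. In particular, the terminal value satisfies $a\le GN_1f(\mu_1)$.

*Step 6: conclusion.* Take terminal values and set $\mu=\max(m,\mu_1)$, which satisfies the first inequality of (7).

If $m\ge\mu_1$ or $m<\mu_1\le\mu_*$, then $a\le GN_1f(\mu)$ by (13). In the remaining case Step 5 gives the same bound. With (12), this proves the second inequality.

Finally, (6) and (12) give $Q_s-xP_s\ge\delta wh_0=\delta ah_0/m\ge\delta P_s/\mu$. ∎

### C. Equilibrium Point Stability

Lemma 1 assumes nothing about the sources, so we can allow more than (4). Let the linearized sources, possibly coupled to one another, form a real finite-dimensional state-space system. Its input is $J$, its output is $(v_k)_{k\in\mathcal V_s}$, its state matrix is Hurwitz, and its transfer matrix is $H(s)$.

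For constants $r>0$ and $T\ge0$, we require that every complex input $J$, with voltages $H(s)J$, satisfy

$$\sum_{k\in\mathcal V_s}|v_k|^2\le rP_s\quad(\operatorname{Re}s\ge0),\qquad\omega TQ_s\le P_s\quad(s=j\omega,\ \omega>0).\tag{14}$$

The first condition is output-strict passivity with index $1/r$. The second limits how inductive the sources are, and adds nothing when $T=0$.

Introduce the dimensionless parameters

$$\rho=GR,\qquad\sigma=Gr,\qquad\eta=1-\rho-\sigma,\qquad q=\rho\tau/T\in(0,\infty],\tag{15}$$

and the polynomial $\Pi_K(y)=Ky^2-(K+\rho+\sigma)y+\rho$. For $\eta\ge0$ define

$$F=\begin{cases}1,&q\le\eta,\\[4pt]\text{the larger root of }\Pi_K\text{ with }K=q+\dfrac q{q-\eta},&\eta<q\le\eta+\sqrt\eta,\\[8pt]F_\infty:=\dfrac{1+\sqrt{1-\rho}}{1+\sqrt{1-\rho-\sigma}},&q>\eta+\sqrt\eta.\end{cases}\tag{16}$$

The number $F_\infty$ is the larger root of $\Pi_K$ for $K=(1+\sqrt\eta)^2$, and we use this $K$ in the third case. Since $\Pi_K(1)=-\sigma<0$, we have $F>1$ whenever $q>\eta$. In the second case $K\ge(1+\sqrt\eta)^2$, and $\Pi_K(y)$ increases with $K$ for $y>1$. Thus $1\le F\le F_\infty<2$.

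**Proposition 2.** *Let the sources satisfy (14). Suppose that $\eta>0$, or that $\eta=0$ and $H(0)=0$. If $C_k>F\tau g_k$ for every load, then all eigenvalues of the linearized network have negative real part.*

*Proof.* Choose $\beta>F-1$ such that $C_k\ge(1+\beta)\tau g_k$ for all loads. A mode with $\operatorname{Re}s\ge0$ and $v=0$ has $i=0$, and its source states vanish because their state matrix is Hurwitz. To exclude a mode, it is therefore enough to show that $v=0$.

*Modes at $s=j\omega$ with $\omega>0$.* If $h_0=0$, then $P_s=Q_s=0$, and (6) gives $v=0$. Otherwise $P_s\ge h_0/r>0$. Lemma 1 and (14) then provide $\mu\in(0,1]$ with

$$\tilde\rho:=\frac{1-\mu}{N_1}\le\rho,\qquad\tilde\sigma:=\frac{N(\mu)}{\mu N_1}\le\sigma,\qquad\rho x^2(\mu+\beta)\le q\mu.\tag{17}$$

Put $\tilde\eta=1-\tilde\rho-\tilde\sigma\ge\eta$. Expanding $N(\mu)=\mu^2+x^2(\mu+\beta)^2$ gives

$$\tilde\eta=\frac{\tilde\rho x^2}{\mu}(\mu-\beta^2),\qquad\tilde\sigma=\mu+\frac{\tilde\rho x^2}{\mu}\,\beta\left[(\mu-\beta^2)+(1+\beta)(\mu+\beta)\right].\tag{18}$$

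The bracket equals $2\mu+\beta+\mu\beta>0$, so $\mu\le\tilde\sigma\le\sigma<1$. Thus $\tilde\rho>0$, and the first identity gives $\mu\ge\beta^2$. If $\eta=0$, this contradicts $\beta>F-1=\sqrt\sigma$.

If $\eta>0$, then $t=(\mu-\beta^2)/(\mu+\beta)$ lies in $(0,1)$. By (17) and (18), $\eta\le\tilde\eta\le tq$. Hence $q>\eta$ and $t\ge\eta/q$. Since $\mu=\beta(1+\beta)/(1-t)-\beta$, the second identity in (18) yields

$$\sigma\ge\mu+\eta\beta\left(1+\frac{1+\beta}t\right)=\beta(1+\beta)\left(\frac1{1-t}+\frac\eta t\right)-(1-\eta)\beta.$$

The function $1/(1-t)+\eta/t$ is convex on $(0,1)$, with its minimum at $t=\sqrt\eta/(1+\sqrt\eta)$. Its minimum subject to $t\ge\eta/q$ is exactly the constant $K$ attached to (16). Therefore

$$0\ge K\beta(1+\beta)-(\rho+\sigma)\beta-\sigma=\Pi_K(1+\beta),$$

which contradicts $1+\beta>F$. Negative frequencies follow by conjugation.

*Modes at $s=0$.* If $h_0>0$, then Lemma 1 with $x=\delta=0$ and (14) give $1-\rho\le\mu\le\sigma$. So $h_0=0$ when $\eta>0$, and plainly $h_0=0$ when $H(0)=0$. The load voltages then satisfy $v=Z\operatorname{diag}(g)v$. This matrix has $\ell^\infty$ norm at most $\rho<1$, so $v=0$.

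*Homotopy.* Replace each $g_k$ by $\lambda g_k$ with $\lambda\in[0,1]$. The hypotheses persist, so no eigenvalue meets the imaginary axis. At $\lambda=0$, a mode with $\operatorname{Re}s>0$ satisfies

$$P_s+\sum_\alpha(R_\alpha+L_\alpha\operatorname{Re}s)|i_\alpha|^2+\operatorname{Re}s\sum_{k\in\mathcal V_l}C_k|v_k|^2=0,$$

and (14) forces $v=0$. Continuity of the eigenvalues in $\lambda$ completes the proof. ∎

## IV. Design Constraints

We now return to the nonlinear model (2)–(4) and express the criterion through quantities that a designer can specify. Fix positive numbers $p_\Sigma,R,\tau,r,T,c$. A network is *admissible* if:

1. its loads satisfy $\sum_kp_k\le p_\Sigma$ and $C_k>c\,p_k$, with idle loads ($p_k=0$) allowed,
2. its lines satisfy $L_\alpha\le\tau R_\alpha$, and $Z_{kk}\le R$ for every load, and
3. all its sources satisfy $r_k\le r$ and $T_k\ge T$.

### A. Existence and Feasibility of the Equilibrium

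At equilibrium the sources are at $v_{\rm ref}$, and the loads satisfy $v_k=v_{\rm ref}-\sum_lZ_{kl}p_l/v_l$. For a single load $p_\Sigma$ behind a line $R$, this reads $v(v_{\rm ref}-v)=p_\Sigma R$. That network has a feasible equilibrium exactly when

$$p_\Sigma\le\frac{v_{\min}(v_{\rm ref}-v_{\min})}R.\tag{19}$$

Assume (19) from now on, and let

$$V=\tfrac12\Big(v_{\rm ref}+\sqrt{v_{\rm ref}^2-4p_\Sigma R}\Big)\ge v_{\min},\qquad G=p_\Sigma/V^2.\tag{20}$$

In any admissible network, the right side of the load flow equation maps the box $[V,v_{\rm ref}]^{\mathcal V_l}$ into itself. Brouwer's theorem gives a feasible equilibrium with $g_k\le p_k/V^2$, and hence $\sum_kg_k\le G$. We use this $G$ in (15) and (16). Note that $\rho=(v_{\rm ref}-V)/V<1$.

### B. Asymptotic Stability of the Equilibrium

The sources (4) have state matrix $\operatorname{diag}(-1/T_k)$ and transfer matrix $H(s)=\operatorname{diag}\big(r_ksT_k/(1+sT_k)\big)$. They satisfy (14) and $H(0)=0$. By Proposition 2, the equilibrium just found is locally exponentially stable whenever

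$$p_\Sigma\le\frac{V^2}{R+r},\tag{21}$$

which says that $\eta\ge0$, and

$$c\ge F\,\frac{\tau}{V^2}.\tag{22}$$

*Remark.* In [1] the droop bound is imposed on only one source $\kappa$. This is enough if $q\le\eta$ and $\sum_\alpha R_\alpha\le R$. Only the case $\omega>0$, $h_0>0$ of Proposition 2 needs a new argument. There, (6) and $\omega TQ_s\le P_s$ give $\rho x^2<q$. Cauchy–Schwarz along a path from $\kappa$ to a load $k$ gives

$$|v_k|^2\le\big(r+(1+x^2)R\big)\big(|v_\kappa|^2/r+\Lambda_{\rm tot}\big)\le\big(r+(1+x^2)R\big)U_{\rm tot}.$$

Multiplying by $g_k$ and summing gives $\eta\le\rho x^2$, a contradiction.

### C. Necessity of the Constraints

Suppose that (21) fails, or that it holds and (22) fails. We construct an admissible network whose only feasible equilibrium has an eigenvalue with positive real part.

Take one source with parameters exactly $(r,T)$. Connect it to a load $p_\Sigma$ with capacitance $C_1$ through a line of resistance $R-\varepsilon$. Connect it also to an idle load with capacitance $C_0$ through a line of resistance $\varepsilon$. Both lines have time constant $\tau$.

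Only the high-voltage equilibrium is feasible. Its load conductance $g_\varepsilon$ is smooth near $\varepsilon=0$, where it equals $G$. With $\zeta=1+(R-\varepsilon)(1+\tau s)(sC_1-g_\varepsilon)$, the total admittance at the source bus is

$$\chi=\frac1r+\frac1{srT}+\frac{sC_0}{1+\varepsilon(1+\tau s)sC_0}+\frac{sC_1-g_\varepsilon}{\zeta},\tag{23}$$

and its zeros are eigenvalues.

*Case 1: $cV^2<\tau$.* Choose $C_1=\theta G$ with $cV^2<\theta<\tau$. Let $1/z(s)$ be the sum of the first three terms of (23). The characteristic equation is then $\zeta+z(s)(sC_1-g_\varepsilon)=0$.

As $\varepsilon\to0$ and $C_0\to\infty$, $z$ tends to zero locally uniformly in $\operatorname{Re}s>0$. The left side therefore tends to
$$\rho\tau\theta s^2+\rho(\theta-\tau)s+1-\rho,$$
which has a root with positive real part. By Hurwitz's theorem, such a root persists for small $\varepsilon>0$ and large $C_0$.

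*Case 2: $cV^2\ge\tau$.* First omit the idle load and set $\varepsilon=0$. Give the source an auxiliary time constant $\hat T=\rho\tau/\hat q$, and take $C_1=(1+\beta)\tau G$ with $\beta>0$. The characteristic polynomial is

$$1+\hat Ts+\big[\rho(1+\tau s)(1+\hat Ts)+\sigma\hat Ts\big]\big((1+\beta)\tau s-1\big)=\sum_{n=0}^3a_ns^n.\tag{24}$$

Here $a_0,a_2,a_3>0$, and expansion gives $a_2a_1-a_3a_0=\tau\hat T^2\Delta(\beta,\hat q)$, where

$$\Delta(\beta,\hat q)=\hat q(\hat q+1-\eta)\beta(1+\beta)-(\hat q-\eta)\big((1-\eta)\beta+\sigma\big).$$

By the Routh–Hurwitz criterion, the cubic has a root with positive real part if $\Delta<0$. If $\Delta=0$, it has roots $\pm j\omega$ with $\omega=\sqrt{a_0/a_2}$. For $\hat q>\eta$ we also have $\Delta=(\hat q-\eta)\Pi_K(1+\beta)$ with $K=\hat q+\hat q/(\hat q-\eta)$.

If $\eta\ge0$, the failure of (22) forces $F>1$, so $q>\eta$. If moreover $q\le\eta+\sqrt\eta$, take $\hat q=q$ and $cV^2/\tau<1+\beta<F$. Then $\Delta<0$, and this two-bus network is the required example.

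In each remaining case, there are $\beta$ and $\hat q$ with

$$1+\beta>cV^2/\tau,\qquad0<\hat q<q,\qquad\Delta(\beta,\hat q)=0.$$

They are chosen as follows.

- If $\eta>0$ and $q>\eta+\sqrt\eta$, take $\hat q=\eta+\sqrt\eta$ and $1+\beta=F_\infty$.
- If $\eta=0$, then $\Delta=\hat q\,[\hat q\beta(1+\beta)+\beta^2-\sigma]$. Take $\beta$ slightly below $\sqrt\sigma=F-1$, and $\hat q=(\sigma-\beta^2)/(\beta+\beta^2)$.
- If $\eta<0$, take $\beta$ large. Then $\Delta(\beta,0)<0<\Delta(\beta,q)$, so a suitable $\hat q$ exists.

Now restore the time constant $T<\hat T$ and the idle load, with

$$C_0=\frac{1/T-1/\hat T}{r\omega^2}>0.$$

At $s=j\omega$, the source and this capacitor together have the admittance of the auxiliary source. Thus $\chi=0$ at $(s,\varepsilon)=(j\omega,0)$.

At this point, with $x=\omega\tau$, we have $\operatorname{Im}\zeta=\rho\beta x>0$. The equation $\operatorname{Re}\chi=0$ reads

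$$\frac1r=\frac{G\,\big(\operatorname{Re}\zeta-(1+\beta)x\operatorname{Im}\zeta\big)}{|\zeta|^2}.$$

Hence $\operatorname{Re}\zeta>0$, and $\zeta^2$ is not real. The derivatives $\partial\chi/\partial C_0=j\omega$ and $\partial\chi/\partial C_1=j\omega/\zeta^2$ are therefore linearly independent over $\mathbb R$.

By the implicit function theorem, every $(s,\varepsilon)$ near $(j\omega,0)$ solves $\chi=0$ for some nearby real $C_0$ and $C_1$. Choose $\operatorname{Re}s>0$ and $\varepsilon>0$. The strict inequalities $C_0>0$ and $C_1>cp_\Sigma$ persist, so the resulting network is admissible and unstable.

Subsections A–C together prove our main result.

**Theorem 3.** *For the model (2)–(4) with $v_{\rm ref}/2<v_{\min}<v_{\rm ref}$, every admissible network has a feasible, locally exponentially stable equilibrium if and only if*

$$p_\Sigma\le\frac{v_{\min}(v_{\rm ref}-v_{\min})}R,\qquad p_\Sigma\le\frac{V^2}{R+r},\qquad c\ge F\frac\tau{V^2},$$

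*with $V$ given by (20) and $F$ by (16). If these constraints do not all hold, some admissible network has no feasible Lyapunov-stable equilibrium. That network can be chosen with at most three buses, total line resistance $R$, and a single source with parameters exactly $(r,T)$.*

By the last statement, the constraints remain exact when $R$ bounds the total line resistance, as in [1]. The ideal-source rule $c=\tau/V^2$ is sufficient precisely when $q\le\eta$, that is, when

$$T\left(\frac{V^2}{p_\Sigma}-R-r\right)\ge\tau R.$$

## V. DC Microgrid Control

Practical microgrids often restore voltage with a common signal. In the standard secondary controller [11], as formulated in [1], all $n_s$ sources use

$$u_k=v_{\rm ref}+k_p(v_{\rm ref}-v_{\rm av})+k_i\psi,\qquad\dot\psi=v_{\rm ref}-v_{\rm av}.\tag{25}$$

Here $v_{\rm av}$ is the mean source voltage and $\psi$ is one shared integrator state. Which gains are admissible in an ad hoc network is among the open questions of [1]. Proposition 2 gives an answer for this controller.

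**Corollary 4.** *Let all sources have droop resistance $r$ and use (25), with $k_p\ge0$ and $k_i>0$. Let the loads and lines be admissible, with $\sum_\alpha R_\alpha\le R$. Suppose that (19) holds and that (21) holds strictly. If (22) holds with $T=(1+k_p)/k_i$, the network has a feasible, locally exponentially stable equilibrium. In particular, $c=F_\infty\tau/V^2$ suffices for all such networks and gains, and no smaller $c$ does.*

*Proof.* Ground each source bus through $r$, and let $\hat Z_{kl}$ be the potential at bus $k$ when a unit current is injected at load $l$. The mean source potential is $r/n_s$. No line carries more than unit current, so $|\hat Z_{kl}-r/n_s|\le R$. The equilibrium equations, which include $v_{\rm av}=v_{\rm ref}$, reduce to

$$v_k=v_{\rm ref}-\sum_l\big(\hat Z_{kl}-r/n_s\big)\,p_l/v_l.$$

The right side maps $[V,2v_{\rm ref}-V]^{\mathcal V_l}$ into itself. There is thus an equilibrium with all load voltages at least $V$.

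The linearized sources have the single eigenvalue $-k_i/(1+k_p)$. For $s\ne0$ they satisfy $rJ_k=v_k+(k_p+k_i/s)v_{\rm av}$, so

$$r(P_s+jQ_s)=\sum_{k\in\mathcal V_s}|v_k|^2+n_s\,(k_p+k_i/\bar s)\,|v_{\rm av}|^2.$$

This gives the first part of (14), including $s=0$ by continuity. The second part follows from $\sum_k|v_k|^2\ge n_s|v_{\rm av}|^2$. Proposition 2 now applies.

Finally, a single source with $k_p=0$ is the model (4) with $T=1/k_i$. For large $k_i$, Theorem 3 shows that $F_\infty$ cannot be lowered. ∎

## VI. Numerical Example

Take $v_{\rm ref}=48$ V, $v_{\min}=39$ V, $p_\Sigma=320$ W, $R=1\ \Omega$, $r=2.75\ \Omega$, and $\tau=60\ \mu$s. Then $V=40$ V, $\rho=0.2$, $\sigma=0.55$, and $\eta=0.25$. Table I evaluates (16) and (22).

**Table I. Capacitance threshold for a 320 W load**

| Integrator time constant $T$ | $F$ | Threshold |
|---|---|---|
| 48 μs or more | 1 | 12.0 μF |
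| 40 μs | 1.090 | 13.1 μF |
| 24 μs | 1.235 | 14.8 μF |
| 16 μs or less | 1.263 | 15.2 μF |

The two-bus network with $T=16\ \mu$s and $C_1=14.4\ \mu$F satisfies all three conditions in (1) strictly. With time in microseconds, its polynomial (24) is

$$13824s^3+1536s^2+6.4s+0.8.$$

Since $1536\cdot6.4=9830.4<11059.2=13824\cdot0.8$, its only feasible equilibrium is unstable.

The gap in [1] lies in the Lyapunov function of its Eq. (19), which contains $\dot x^\top\mathcal Q\dot x$ for the state vector $x$ and a nonsymmetric matrix $\mathcal Q$. The derivative involves $(\mathcal Q+\mathcal Q^\top)\ddot x$, whereas the quasi-gradient equations prescribe $\mathcal Q\ddot x$. The resulting cross terms are missing from its Eq. (20).

In Table I the correction matters only for integrators about as fast as the lines. It reaches slower controllers as the droop approaches its limit. At $r=4\ \Omega$ we have $\eta=0$, and the threshold is $22.7\ \mu$F for every $T$.

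## VII. Conclusions and Path Forward

We have determined exactly when all admissible interconnections of resistive-inductive lines, constant power loads, and sources with droop and local integral control have a feasible and locally exponentially stable equilibrium. The answer is given by Eqs. (19), (21), and (22), and networks with at most three buses witness every failure. When the droop constraint is strict, the same capacitance formula certifies standard secondary control with equal droop resistances and bounded total line resistance.

Several questions remain open:

- How much can the constraints be relaxed if the total capacitance is also bounded above? Some of our extremal networks use a large idle capacitor.
- What is the exact threshold when the integrators are fast and only some sources obey the droop bound?
- Can the comparison be extended to the multipurpose power-sharing controller of [1], which our results do not cover?
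- Can the transient guarantees of [2] be extended to integral-controlled sources?
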